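# A short proof of consistency for the simulated limit of a density level set control chart

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multivariate control chart; Density level sets; Monte Carlo quantile; Consistency; Fatou's lemma

**Abstract.** The copula control chart of Verdier (2013) uses a limit computed by simulation from an estimated density. Verdier proved that this limit is consistent for almost every false alarm rate, when the true density satisfies smoothness and non-degeneracy conditions and its estimator converges uniformly almost surely. This note gives a short, self-contained proof based on Fatou's lemma and the variance of a binomial variable. It shows convergence in probability for every rate in $]0,1[$, provided that the true density is continuous, the estimated densities almost surely converge to it almost everywhere, and the number of simulated points tends to infinity.

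## 1. Introduction

A control chart compares each new observation of a process with a learning sample recorded while the process was working normally. When the observations are multivariate and far from Gaussian, a natural rule is to raise an alarm wherever the in-control density $h$ is small. The control limit is then a level $c_\alpha$ of $h$, determined by the false alarm rate $\alpha$. Both $h$ and $c_\alpha$ have to be estimated.

Several estimators of the level have been studied. Hyndman (1996) computes it as a sample quantile of density values. Cadre (2006) considers the level whose upper set has the required mass under a kernel estimate $h_n$, and Cadre et al. (2013) take an empirical quantile of the values of $h_n$ on the learning sample. For detection problems, Baíllo and Cuevas (2006) use an auxiliary sample simulated from $h_n$. Verdier (2013) combines such a simulation with a copula model for $h$, and Nascimento et al. (2026) extend the resulting chart and study its run lengths.

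The main theorem of Verdier (2013) states that the simulated limit converges in probability to $c_\alpha$, for almost every $\alpha$, when $h$ is regular and $h_n$ converges uniformly almost surely. Its proof bounds the Lévy distance between two distribution functions. It draws on four results of Cadre et al. (2013), the Vapnik–Chervonenkis inequality and a theorem of Glick (1974).

The proof given here needs none of these tools. To trap an empirical quantile between two numbers $a<b$, it is enough that sufficiently many values lie above $a$ and sufficiently many lie below $b$. Both requirements are *lower* bounds on the mass of an *open* set, and Fatou's lemma gives such bounds directly from pointwise convergence.

The ingredients are classical. Trapping a sample quantile between two fixed points is the textbook way to prove its consistency (Serfling, 1980, Section 2.3). Lower bounds on open sets come from the portmanteau theorem (Billingsley, 1999, Theorem 2.1), and applying Fatou's lemma to densities is a familiar relative of the argument of Scheffé (1947). Our contribution is to combine them for this problem, which to our knowledge has not been done before.

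Section 2 defines the chart and Section 3 gives the condition on the density estimator. The results are stated in Section 4 and the proof is compared with earlier ones in Section 5. Section 6 concludes, and the proof itself is in Appendix A.

## 2. Control limits based on density level sets

Let $X$ be a random vector of $\mathbb R^d$ with density $h$, and let $\alpha\in\,]0,1[$. The tolerance region is $\{x: h(x)\ge c_\alpha\}$, where

$$c_\alpha=\inf\{c\in\mathbb R: P[h(X)\le c]\ge\alpha\}. \tag{1}$$

Thus $0\le c_\alpha<\infty$, and $P[h(X)\le c_\alpha]\ge\alpha$ by right continuity. Verdier (2013) defines the level as a solution $c$ of

$$P[h(X)\ge c]=1-\alpha. \tag{2}$$

Theorem 2 below includes the fact that, for continuous $h$, any such solution equals (1).

Let $h_n$ be an estimator of $h$ built from the learning sample $X_1,\dots,X_n$. Conditionally on this sample, draw $N=N(n)$ independent points $X_{1,n},\dots,X_{N,n}$ with density $h_n$. The simulated control limit is

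$$\hat c_{N,n}=\inf\{c\in\mathbb R:\hat F_n(c)\ge\alpha\},\qquad \hat F_n(c)=\frac1N\sum_{i=1}^N\mathbf I\big(h_n(X_{i,n})\le c\big), \tag{3}$$

with $\mathbf I$ denoting an indicator.

## 3. Estimation of $h$

As the simulation step requires, $h_n$ is a probability density in $x$ and is jointly measurable in $x$ and the learning sample. Whether it comes from a copula model, a mixture or a kernel plays no role. We only ask that

$$\text{with probability one,}\quad h_n(x)\to h(x)\ \text{ for Lebesgue-almost every } x. \tag{4}$$

This holds in particular when

$$\sup_{x\in\mathbb R^d}|h_n(x)-h(x)|\to0\quad\text{a.s.} \tag{5}$$

## 4. Properties

We first recall the result to be proved.

**Assumption 1.**

1. The function $h$ is $C^2$, has a bounded Hessian and vanishes at infinity.
2. The levels $c\in\,]0,\sup h[$ such that $\inf_{\{h=c\}}\|\nabla h\|=0$ form a set of Lebesgue content zero.
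3. Each set $\{h=c\}$ with $c>0$ is Lebesgue-null.

**Theorem 1** (Verdier, 2013, Theorem 2). *Let $N=\gamma n$ for a constant $\gamma>0$. Under Assumption 1 and (5), for almost every $\alpha\in\,]0,1[$, the limit $\hat c_{N,n}$ converges in probability to the level defined by (2).*

The printed statement reads "almost all $c$", and its proof shows that $\alpha$ is meant. Since Assumption 1 implies continuity and (5) implies (4), Theorem 1 is a special case of the following statement.

**Theorem 2.** *Suppose that $h$ is continuous, that (4) holds and that $N\to\infty$ as $n\to\infty$. Then, for every $\alpha\in\,]0,1[$,*

$$\hat c_{N,n}\to c_\alpha\quad\text{in probability.}$$

*Moreover, any solution of (2) equals $c_\alpha$.*

See Appendix A for the proof. Three variants, which the proof does not need, are recorded in Appendix B.

## 5. Comparison with earlier proofs

Table 1 shows how each part of the original argument is replaced. Its numbered results are those of Cadre et al. (2013).

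**Table 1.** Tools used in the two proofs of Theorem 1.

| Task | Verdier (2013) | Appendix A |
|---|---|---|
| Pass from masses to quantiles | Bijectivity of the distribution function, inversion in the Lévy metric, differentiability of the quantile function, Lemmas 3.1 and 3.2 | Two strict inequalities, (A.1) |
| Account for evaluating $h_n$ in place of $h$ | Adaptation of Proposition 3.4 | Fatou's lemma |
| Account for sampling from $h_n$ in place of $h$ | $L^1$ convergence, by Glick's theorem | The same application of Fatou's lemma |
| Control the simulation error | Extension of Lemma 3.3, by the Vapnik–Chervonenkis inequality | Chebyshev's inequality |

The closest short argument that we know is Lemma 4.3 of Cadre (2006). For a kernel estimator and a regular density, it gives almost sure convergence of the exact plug-in level at every probability content, with no simulation step. It proceeds along subsequences and treats two error terms, one by Scheffé's theorem and the other by a condition on the volume of the sets where $h$ is close to a given level. Perturbation arguments for the level in the supremum norm, under additional regularity conditions, appear in Samworth and Wand (2010, proof of Theorem 1) and Ohn (2026, Lemma E.2).

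In Appendix A, the errors caused by replacing $h$ with $h_n$ are never separated or estimated. The inequalities are one-sided, so the mass near the boundary of a level set needs no upper bound, and no distance between $h_n$ and $h$ appears.

## 6. Conclusion

For a continuous density and an estimator satisfying (4), the simulated control limit is consistent at every false alarm rate in $]0,1[$, however slowly $N$ tends to infinity. In particular, the result applies to a rate fixed in advance, such as $2\%$, which a statement for almost every rate does not guarantee. Like Theorem 1, it gives no speed of convergence. That would require quantitative assumptions on $h_n$ and on the law of $h(X)$ near $c_\alpha$.

## Appendix A. Proof of Theorem 2

**Proof of Theorem 2.** Fix $a<c_\alpha<b$. We claim that

$$P[h(X)>a]>1-\alpha\qquad\text{and}\qquad P[h(X)<b]>\alpha. \tag{A.1}$$

The first inequality follows from (1). The second is clear if $h<b$ everywhere. Otherwise $h$ takes a value $\ge b$, and it also takes a value $\le c_\alpha$ because $P[h(X)\le c_\alpha]\ge\alpha>0$. By the intermediate value theorem, the open set $\{c_\alpha<h<b\}$ is nonempty. As $h>0$ on this set, it has positive probability, so $P[h(X)<b]>P[h(X)\le c_\alpha]\ge\alpha$.

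By (A.1), no $a<c_\alpha$ and no $b>c_\alpha$ solves (2), which is the last assertion of the theorem.

For $U\subset\mathbb R$, let $\hat p_n(U)$ be the proportion of the $N$ values $h_n(X_{i,n})$ that lie in $U$. By (3),

$$\hat p_n(]a,\infty[)>1-\alpha\ \Longrightarrow\ \hat c_{N,n}\ge a,\qquad\quad \hat p_n(]-\infty,b[)>\alpha\ \Longrightarrow\ \hat c_{N,n}\le b.$$

In view of (A.1), the next lemma shows that both premises hold with probability tending to one. Hence $P[a\le\hat c_{N,n}\le b]\to1$, as required.

**Lemma 3.** *Assume (4) and $N\to\infty$. If $U\subset\mathbb R$ is open and $P[h(X)\in U]>\beta$, then $P[\hat p_n(U)\le\beta]\to0$.*

**Proof of Lemma 3.** Choose $\delta>0$ with $P[h(X)\in U]>\beta+\delta$, and put

$$p_n=\int h_n(x)\,\mathbf I(h_n(x)\in U)\,dx.$$

If $h_n(x)\to h(x)\in U$, then $h_n(x)\in U$ for all large $n$, since $U$ is open. The integrands are nonnegative, so (4) and Fatou's lemma give

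$$\liminf_{n\to\infty}p_n\ \ge\ \int h(x)\,\mathbf I(h(x)\in U)\,dx\ >\ \beta+\delta\qquad\text{a.s.} \tag{A.2}$$

In particular, $P[p_n\le\beta+\delta]\to0$. Given the learning sample, $N\hat p_n(U)$ is binomial with parameters $N$ and $p_n$, so $E[(\hat p_n(U)-p_n)^2]\le1/(4N)$. Chebyshev's inequality yields

$$P[\hat p_n(U)\le\beta]\ \le\ P[p_n\le\beta+\delta]+\frac1{4N\delta^2}\ \longrightarrow\ 0.$$

This proves Lemma 3, and with it Theorems 2 and 1. □

## Appendix B. Variants

Each variant keeps the hypotheses of Theorem 2 except as indicated.

**B.1. Almost sure convergence.** *If $N/\log n\to\infty$, in particular if $N=\gamma n$, then $\hat c_{N,n}\to c_\alpha$ almost surely.*

For a binomial variable $B$ with parameters $N$ and $p$, the inequality of Hoeffding (1963) states that $P[B/N\le p-\delta]\le e^{-2N\delta^2}$ for $\delta>0$. Applied conditionally on the learning sample, it shows that $\sum_n P[\hat p_n(U)\le p_n-\delta]<\infty$. By the Borel–Cantelli lemma and (A.2), almost surely $\hat p_n(U)>\beta$ for all large $n$. It remains to take $a=c_\alpha-1/k$ and $b=c_\alpha+1/k$ for $k=1,2,\dots$

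**B.2. Arbitrary densities.** *If $h$ is any Borel probability density, the conclusions of Theorem 2 hold for all but countably many $\alpha$.*

Continuity was used only for the second inequality of (A.1). If that inequality fails for some $b>c_\alpha$, then $P[h(X)\le r]=\alpha$ for every $r\in[c_\alpha,b[$, and hence for a rational $r$. Only countably many $\alpha$ have this form. Thus, with the level defined by (1), Theorem 1 holds without any part of Assumption 1.

**B.3. A different sampling density.** *Theorem 2 remains true if the $X_{i,n}$ are drawn from another estimated density $g_n$ that also satisfies (4). In that case $h_n$ need not integrate to one.*

The proof is unchanged, with $p_n=\int g_n(x)\,\mathbf I(h_n(x)\in U)\,dx$. This is relevant to copula estimators built from empirical margins, whose total mass may differ from one.
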